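# The Cost of Pooling for Test-Data Piling with Covariance Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear discriminant analysis and many of its high-dimensional variants compute their direction from the mean difference and the pooled within-class scatter matrix. Kim, Ahn and Jung found that, when two spiked populations differ in both leading eigenspaces and tail eigenvalues, no ridge parameter need make the test data pile. We ask whether the fault lies with the ridge or with pooling, and show that it lies with pooling. Consider Gaussian classes with $n=o(p)$, spikes of order $p/n$, unequal tails and non-nested leading eigenspaces. Pooled directions give perfect classification in every such model only if the squared signal is of larger order than $p/n$, whereas the threshold for the full sample is $(p/n)^{1/2}$. Between these orders their minimax error is exactly $1/4$, provided the spikes span at least three dimensions. We also determine all piling directions available from pooled statistics: generically, they are combinations of at most two negatively ridged directions. Finally, we find the unique ratio of pooling weights, and the exact number of held-out observations, that restore perfect linear classification. The lower bounds come from a reflection of the latent scores that leaves the law of the pooled statistics unchanged in every dimension.

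## 1. Introduction

High-dimensional discriminant analysis is largely the study of how to regularize Fisher's rule. Let $\bar X_k$ and $S_k$ be the mean and scatter matrix of $n_k$ training observations in $\mathbb R^p$ from class $k=1,2$. Put $n=n_1+n_2$, $d=\bar X_1-\bar X_2$ and $S_W=S_1+S_2$. Ridge rules, the independence rule (Bickel and Levina, 2004), sparse discriminants (Cai and Liu, 2011) and eigenvalue corrections (Sifaou, Kammoun and Alouini, 2020) all compute their direction from $(d,S_W)$. So does the maximal data piling direction $w_{\rm MDP}$ of Ahn and Marron (2010), the normalized projection of $d$ onto the nullspace of $S_W$.

Training data collapse to two points on $w_{\rm MDP}$. Chang, Ahn and Jung (2021) showed that, under a common spiked covariance, independent test data collapse too, on a direction with a *negative* ridge parameter. Kim, Ahn and Jung (2022), hereafter KAJ, studied classes with different leading eigenspaces $\mathcal U_1,\mathcal U_2$ and tail eigenvalues $\tau_1^2,\tau_2^2$. Piling directions still exist, and KAJ estimate one by splitting the sample. However, every ridge parameter can fail (KAJ, Proposition 5.5).

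Could some other use of $(d,S_W)$ succeed? This is plausible. The informative eigenvectors of $S_W$, some of which lie in the interior of the spectrum, span together with $w_{\rm MDP}$ a subspace that contains the desired direction. Only finitely many coefficients remain to be found.

To state the question, fix weights $\omega_1,\omega_2>0$ and write
$$S=\omega_1S_1+\omega_2S_2,\qquad t_k=\omega_k\tau_k^2,\qquad q=p/n .$$
Ordinary pooling is the case $\omega_1=\omega_2=1$.

**Definition 1.1 (Pooled Rules).** A *pooled direction* is a unit vector $w$ that is a measurable, possibly randomized, function of $(d,S)$. A *pooled linear rule* assigns $Y$ to class 1 when $w^\top Y\ge b$, where $w$ is a pooled direction. The threshold $b$ may depend on the whole training sample.

**Definition 1.2 (Second Data Piling).** A sequence of directions $w$ *piles* if $q^{-1/2}w^\top(Y-Y')\to0$ in probability whenever $Y,Y'$ are independent test observations from the same class. Its piling distance is $D(w)=q^{-1/2}|w^\top\mu|$, where $\mu$ is the population mean difference.

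For fixed $n$ this is the notion used by KAJ, up to a constant in $D$, except that $w$ need not lie in the sample space.

### 1.1. Main Contributions

Let $\Delta$ be the distance from $\mu$ to $\mathcal U=\mathcal U_1+\mathcal U_2$, and let $m=\dim\mathcal U$. Theorem 3.2 determines exactly when a pooled linear rule can classify perfectly. With unequal tails and non-nested eigenspaces, pooling raises the required order of $\Delta^2$ from $\sqrt q$ to $q$. This holds for fixed $n$ and for any growth $n=o(p)$.

Theorem 4.1 shows that, for generic models, the negatively ridged directions generate every useful piling direction that pooled statistics can supply. Table 1 summarizes both theorems.

**Table 1.** What can be achieved from $(d,S_W)$. The last two columns refer to $\Delta^2\asymp q$.

| Setting | $\Delta^2$ needed | Best piling direction | Maximal distance attained |
|---|---|---|---|
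| $\tau_1=\tau_2=\tau$ | $\gg\sqrt q$ | ridge at $-\tau^2$ | yes |
| $\tau_1\ne\tau_2$, $\mathcal U_1=\mathcal U_2$ | $\gg\sqrt q$ | combination of two ridges | if and only if $m=1$ |
| $\tau_1\ne\tau_2$, $\mathcal U_l\subsetneq\mathcal U_k$ | $\gg\sqrt q$ | ridge at $-\tau_k^2$ | no |
| $\tau_1\ne\tau_2$, not nested | $\gg q$ | none with positive distance | no |

We also give three ways to repair the loss: reweighting the two scatter matrices, using two parallel hyperplanes, or holding out observations. For the last, Theorem 5.3 gives the exact number required.

### 1.2. Related Works

The closest work is KAJ. For fixed $n$ and $\Delta^2\asymp p$, they prove that a negative ridge succeeds with equal tails or nested eigenspaces. They also prove that the ridge at $-\tau_k^2$ piles class $k$ (their Theorems D.1, E.1 and E.2). Our upper bounds adapt these ideas to weaker signals and growing $n$. The main novelty lies in the converses, which cover all measurable functions of $(d,S)$ in place of a one-parameter family.

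Cai and Zhang (2019) and Bing and Wegkamp (2023) prove minimax lower bounds under a common covariance, and so do not address the loss from pooling. Aoshima and Yata (2019) treat different spiked covariances using class-specific eigenvectors, so their rule is not pooled.

Informative interior eigenvectors were studied by Nadakuditi (2013). Weighting by inverse noise variance is a standard device in heteroscedastic principal component analysis; see Hong et al. (2023). Our reflection is related to the orthogonal freedom in inverse spectral problems for quadratic matrix polynomials (Lancaster and Prells, 2005), though we use no result from that theory.

### 1.3. Organization

Section 2 gives the model. Section 3 illustrates the obstruction and states the main theorem. Section 4 describes the pooled piling directions, and Section 5 gives the repairs. The theorems and propositions are proved in the Appendix.

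## 2. Heterogeneous Covariance Models

Fix $\tau_1,\tau_2>0$ and integers $m_1,m_2\ge1$ and $m$ with $\max(m_1,m_2)\le m\le m_1+m_2$. All limits are as $p\to\infty$.

**Assumption 1.** We have $n_k>m_k$ and $q\to\infty$. Either $n_1,n_2$ are fixed, or $n\to\infty$ and $n_1/n$ has a limit in $(0,1)$.

**Assumption 2.** Observations are independent, and those from class $k$ have the form
$$X=\mu_{(k)}+\sqrt q\,UL_kz+\tau_k\varepsilon ,$$
where $z\sim N(0,I_{m_k})$ and $\varepsilon\sim N(0,I_p)$ are independent. The matrix $U\in\mathbb R^{p\times m}$ has orthonormal columns. The matrices $L_k\in\mathbb R^{m\times m_k}$ converge. In the limit, $L_k$ has rank $m_k$ and $[L_1,L_2]$ has rank $m$.

**Assumption 3.** A sequence $\delta_p>0$ is given, with $\delta_p\to\delta_\infty\in[0,\infty]$ and $\delta_p^2\sqrt q\to\infty$. The mean difference is
$$\mu=\mu_{(1)}-\mu_{(2)}=\sqrt q\,(Ua+\delta u_0),$$
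where $u_0$ is a unit vector with $U^\top u_0=0$, the vector $a$ converges, and $\delta/\delta_p\to1$.

Thus $\mathcal U_k={\rm range}(UL_k)$ and $\Delta^2=q\delta^2$. The eigenspaces are nested exactly when $m=\max(m_1,m_2)$. Conditioning on the training data shows that $w$ piles if and only if $U^\top w\to0$ in probability.

For fixed $n$ and $0<\delta_\infty<\infty$, this is the Gaussian, flat-tail case of the strong-spike model of KAJ, with spike sizes specified up to $o(p)$.

A *model* is a sequence of parameters satisfying these assumptions, and $\Theta$ is the set of all models. Rules may use $m_1,m_2,m,\tau_1,\tau_2$ and $\delta_p$. Let ${\rm err}_p$ be the average of the two unconditional misclassification probabilities. A rule is *perfect* if ${\rm err}_p\to0$ in every model. The minimax error is
$$\mathcal E=\inf_{\text{pooled linear rules}}\ \sup_{\Theta}\ \limsup_{p\to\infty}\ {\rm err}_p .$$

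When $\delta_\infty<\infty$, we describe generic models by a prior $\Pi_\sigma$, $\sigma>0$. Let $[\Lambda,\ell]\in\mathbb R^{p\times(m+1)}$ consist of the first $p$ rows of an infinite standard Gaussian array. Independently, let $L_1,L_2$ be standard Gaussian matrices and let $a\sim N(0,\sigma^2I_m)$. Set $\mu_{(2)}=0$ and
$$X=\mu_{(k)}+n^{-1/2}\Lambda L_kz+\tau_k\varepsilon,\qquad \mu=n^{-1/2}(\Lambda a+\delta_p\ell).\tag{1}$$
Gram–Schmidt writes $[\Lambda,\ell]$ as $\sqrt p\,[U,u_0]$ times an upper triangular matrix that tends to the identity almost surely. Hence (1) is almost surely a model in $\Theta$.

## 3. Linear Classification from Pooled Statistics

### 3.1. Latent Representation

Let $\bar z_k$ and $W_k$ be the mean and scatter matrix of the training scores $z$ in class $k$. Define
$$B_k=(\omega_k/n)^{1/2}L_kW_k^{1/2},\qquad B=[B_1,B_2],\qquad r=a+L_1\bar z_1-L_2\bar z_2,$$
$$T={\rm diag}(t_1I_{m_1},t_2I_{m_2}),\qquad T'={\rm diag}(t_1I_{n_1-1-m_1},t_2I_{n_2-1-m_2}),\qquad \Phi=B^\top B+T.$$
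Also put $s_k=n\tau_k^2/n_k$, $s=s_1+s_2$ and $g=\sqrt n\,d$.

**Lemma 3.1.** *We have $S=AA^\top+NN^\top$ and*
$$A=\sqrt p\,UB+ET^{1/2},\qquad N=E'T'^{1/2},\qquad g=\sqrt p\,(Ur+\delta u_0)+\sqrt s\,\varepsilon_0,\tag{2}$$
*where $[E,E',\varepsilon_0]$ is a standard Gaussian matrix independent of the scores.*

*Proof.* Let $Z_k$ be the centered $m_k\times n_k$ score matrix. The columns of $Z_k^\top W_k^{-1/2}$ are orthonormal and orthogonal to $\mathbf 1$. Complete them to an orthonormal basis of $\mathbf 1^\perp$, and multiply the class data matrix by $\sqrt{\omega_k}$ times this basis. The first $m_k$ columns go into $A$ and the rest into $N$. Given the scores, rotation invariance shows that the resulting noise columns and the noise mean are independent Gaussian vectors with the stated variances. ∎

For fixed $n$ we may use the same scores for every $p$. Then, in either regime, $(B,r)$ converges in probability to a limit with ${\rm rank}\,B_k=m_k$ and ${\rm rank}\,B=m$.

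### 3.2. Illustration of the Obstruction

By (2), the vector $g-Ac$ gives a piling direction when $Bc=r$. The inner products among the columns of $A$ and $g$ reveal $\Phi$ and $B^\top r$. With the classes kept apart, one can therefore solve $(\Phi-T)c=B^\top r$.

Pooling reveals $A$ only up to a rotation of its columns. If $t_1\ne t_2$, this rotation moves $T$.

**Example 1.** Let $m_1=m_2=1$, $m=2$, $T={\rm diag}(4,1)$ and $r=(0,1)^\top$. Consider
$$B=\begin{pmatrix}1&2\\1&0\end{pmatrix},\qquad B'=\begin{pmatrix}1&2\\0&1\end{pmatrix}.$$
Then
$$\Phi=\begin{pmatrix}6&2\\2&5\end{pmatrix},\quad B^\top r=\begin{pmatrix}1\\0\end{pmatrix},\qquad \Phi'=\begin{pmatrix}5&2\\2&6\end{pmatrix},\quad B'^\top r=\begin{pmatrix}0\\1\end{pmatrix}.$$
These differ only by an exchange of the two columns of $A$, which does not change $AA^\top$. Yet the first configuration needs $c=(1,-1/2)^\top$, while the second, after the exchange, needs $c=(1,-2)^\top$. The pooled matrix does not record which column came from the noisier class.

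Lemma A.4 shows that almost every configuration has such partners when $m\ge2$.

### 3.3. Main Theorem

**Theorem 3.2.** *Suppose Assumptions 1–3 hold.*

*(i) If $t_1=t_2$, or $m=\max(m_1,m_2)$, or $\delta_\infty=\infty$, then a perfect pooled linear rule exists.*

*(ii) In all other cases, $0<\mathcal E\le1/4$.*

*(iii) In case (ii), if $\delta_\infty=0$ and $m\ge3$, then $\mathcal E=1/4$.*

Three consequences for non-nested eigenspaces are worth separating.

- (Fixed sample size) In the regime of KAJ with $\tau_1\neq\tau_2$, no function of $(d,S_W)$ yields a perfect linear rule, even when the ranks and tails are known.
- (Weak signals) If $\tau_1\ne\tau_2$, $m\ge3$ and $\sqrt q\ll\Delta^2\ll q$, ordinary pooling has minimax error $1/4$. A differently weighted rule has limiting error zero.
- (Choice of weights) If $\delta_\infty<\infty$, the only successful ratio is $\omega_1/\omega_2=\tau_2^2/\tau_1^2$. Even with equal tails, unequal weights destroy perfect classification.

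**Remark 1.** The lower bounds persist if $w$ may depend on both sample means. Give $\mu_{(2)}$ an independent isotropic Gaussian prior whose variance grows fast enough. Up to $o(1)$ in total variation, $\bar X_2$ is then independent of $(d,S)$ and the remaining parameters, so it acts only as a randomization.

**Remark 2.** We do not determine the positive constant $\mathcal E$ when $m=2$ or $0<\delta_\infty<\infty$.

## 4. Ridged Directions and Pooled Data Piling

Let $(\hat\lambda_i,\hat u_i)$, $1\le i\le n-2$, be the nonzero eigenpairs of $S/p$ in decreasing order. For an index set $\mathcal J$, define the projected ridge vector with parameter $-t$ by
$$v_{t,\mathcal J}=p^{-1/2}\Big\{\sum_{i\in\mathcal J}\frac{t}{t-\hat\lambda_i}\hat u_i\hat u_i^\top+I-\sum_{i=1}^{n-2}\hat u_i\hat u_i^\top\Big\}g .$$
If $t_1=t_2=t$, let $v_0=v_{t,\{1,\dots,m\}}$.

If $t_1\ne t_2$, let $\mathcal J_k$ omit the $n_k-1-m_k$ eigenvalues nearest to $t_k$, and let $v_k=v_{t_k,\mathcal J_k}$. The counterpart of the signal subspace of KAJ is
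$$\mathcal S={\rm span}\big(w_{\rm MDP},\ \hat u_i: i\in\mathcal J_1\cap\mathcal J_2\big).$$

Let $\mathcal K=\{k:m_k=m\}$. The matrices $H_k=B_kB_k^\top/t_k$ do not depend on the weights. Put $h_k=r^\top H_k^{-1}r$ for $k\in\mathcal K$, and
$$h_*=r^\top(H_1+H_2)^{-1}r,\qquad h_{\rm pool}=\min\Big\{\sum_{k\in\mathcal K}\beta_k^2h_k:\ \sum_{k\in\mathcal K}\beta_k=1\Big\},$$
with $h_{\rm pool}=\infty$ if $\mathcal K$ is empty. Define
$$D_*=\frac{\delta^2}{(\delta^2+s+h_*)^{1/2}},\qquad D_{\rm pool}=\frac{\delta^2}{(\delta^2+s+h_{\rm pool})^{1/2}}.$$
Proposition 5.1 identifies $D_*$ as the second maximal data piling distance.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold, $t_1\ne t_2$ and $0<\delta_\infty<\infty$.*

*(i) Let $w$ be a pooled direction that piles in every model. Then, in probability under each $\Pi_\sigma$,*
$${\rm dist}\big(P_{\mathcal S}w,\ {\rm span}\{v_k:k\in\mathcal K\}\big)\to0,\qquad D(w)\le D_{\rm pool}+o_p(1).$$

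*(ii) If $\mathcal K$ is nonempty, the normalized shortest vector in the convex hull of $\{v_k:k\in\mathcal K\}$ piles in every model, with distance $D_{\rm pool}+o_p(1)$.*

*(iii) A pooled direction that piles with distance $D_*+o_p(1)$ in every model exists if and only if $m=1$.*

Some genericity is needed in (i), since a rule can be tailored to one particular $U$ and $\mu$.

For $m=1$, KAJ (Proposition 5.4) show that neither ridge direction is maximal. By (ii), a combination of the two is. For $m\ge2$, no pooled direction is maximal in every model.

## 5. Recovering from Pooling

### 5.1. Balanced Weights

The weights $\omega_k=\tau_k^{-2}$ reduce the problem to that of equal tails. This gives the maximal direction of the whole sample without splitting it.

**Proposition 5.1.** *Suppose Assumptions 1–3 hold and $0<\delta_\infty<\infty$. Every piling direction in the sample space ${\rm range}[S,d]$ satisfies $D(w)\le D_*+o_p(1)$. If $t_1=t_2$, then $v_0/\|v_0\|$ piles and attains this bound.*

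### 5.2. Two Hyperplanes

The obstruction concerns linear rules only. Define the bias-corrected scores
$$F_k(v,Y)=q^{-1/2}v^\top(Y-\bar X_k)-(-1)^ks_k,$$
and let $\epsilon_p=\delta_pq^{-1/4}$.

**Proposition 5.2.** *Suppose Assumptions 1–3 hold, $\delta_\infty<\infty$ and $t_1\ne t_2$. Label the classes so that $t_1<t_2$. The rule that chooses class 1 when $|F_1(v_1,Y)|\le\epsilon_p$ is perfect.*

### 5.3. Held-out Observations

Suppose that $j_k$ further independent observations $Y_{kj}$ from class $k$ are kept out of $(d,S)$. Allow the direction to depend also on the vectors $Y_{kj}-\bar X_k$.

**Theorem 5.3.** *Suppose Assumptions 1–3 hold, $n,j_1,j_2$ are fixed, $t_1\ne t_2$ and $\delta_\infty<\infty$. A perfect linear rule of this kind exists if and only if*
$$j_1\ge m-m_2\quad\text{or}\quad j_2\ge m-m_1 .$$

Thus exactly $m-\max(m_1,m_2)$ held-out observations are needed for perfect linear classification. For comparison, the algorithms of KAJ hold out at least $m_1+m_2+2$.

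## Appendix A. Proofs of Main Results

Unless stated otherwise, $\delta_\infty<\infty$. Matrix norms are operator norms. Vectors $c\in\mathbb R^{m_1+m_2}$ are split into class blocks $c=(c_1,c_2)$.

### A.1. Preliminary Lemmas for the Upper Bounds

The $p\times(n-1)$ Gaussian matrix $\bar E=[E,E',\varepsilon_0]$ satisfies the standard bounds $\|\bar E^\top\bar E/p-I\|=O_p(q^{-1/2})$ and $\|[U,u_0]^\top\bar E\|=O_p(\sqrt n)$. With $\bar A=[A,N]$, equation (2) gives
$$\bar A^\top\bar A/p={\rm diag}(\Phi,T')+O_p(q^{-1/2}),\qquad \bar A^\top g/p=(B^\top r,0)+O_p(q^{-1/2}).\tag{3}$$
Likewise, let $v=p^{-1/2}(eg-Ac-Nc')$ have coefficients of norm $O_p(1)$. Then, with errors $O_p(q^{-1/2})$,
$$\begin{gathered}U^\top v\approx er-Bc,\qquad u_0^\top v\approx e\delta,\\ \|v\|^2\approx\|er-Bc\|^2+e^2(\delta^2+s)+c^\top Tc+c'^\top T'c'.\end{gathered}\tag{4}$$
Write $\phi(c)=p^{-1/2}(g-Ac)$.

**Lemma A.1.** *(i) If $t_1=t_2$, then $v_0=\phi(c^*)+O_p(q^{-1/2})$, where $c^*=B^\top(BB^\top)^{-1}r$.*

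*(ii) Suppose $t_1\ne t_2$, and either $k\in\mathcal K$ or $t_k=\min(t_1,t_2)$. Then $v_k=\phi(c^{(k)})+O_p(q^{-1/2})$, where $c^{(k)}=(\Phi-t_kI)^{-1}B^\top r$. Moreover, $L_k^\top(r-Bc^{(k)})=0$. If $k\in\mathcal K$, block $k$ of $c^{(k)}$ is $B_k^{-1}r$ and the other block is zero.*

*Proof.* We first check that $\Phi-t_kI$ and its limit are invertible in (ii). Let $l$ be the other class. If $t_k<t_l$, the matrix is positive definite because $B_k$ has full column rank. If $k\in\mathcal K$, then $B_k$ is invertible and the Schur complement of $B_k^\top B_k$ is $(t_l-t_k)I$.

By the singular value decomposition,
$$v_{t,\mathcal J}=p^{-1/2}\{g-\bar A f(\bar A^\top\bar A/p)\bar A^\top g/p\},$$
where $f(\hat\lambda_i)=1/(\hat\lambda_i-t)$ for $i\in\mathcal J$ and $f(\hat\lambda_i)=1/\hat\lambda_i$ otherwise. By (3), with probability tending to one, the omitted eigenvalues are exactly those tending to $t$.

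We may therefore take $f$ analytic on disjoint discs around the limiting eigenvalues, equal to $1/x$ near $t$ and to $1/(x-t)$ on the other discs. Cauchy's integral formula shows that $f$ is locally Lipschitz as a matrix function, with a constant free of dimension. Hence (3) gives
$$v_{t,\mathcal J}=\phi\big(f(\Phi)B^\top r\big)+O_p(q^{-1/2}).$$

In (i), $f(\Phi)B^\top=B^\top f(BB^\top+tI)=B^\top(BB^\top)^{-1}$. In (ii), $f(\Phi)=(\Phi-t_kI)^{-1}$, and block $k$ of the equation for $c^{(k)}$ reads $B_k^\top(r-Bc^{(k)})=0$. The last assertion follows by substitution. ∎

**Lemma A.2.** *Let $v=\phi(c)+O_p(q^{-1/2})$ be computed from the training data, with $c=O_p(1)$. Put $y=r-Bc$ and suppose $L_k^\top y=0$. For a test observation $Y$ from class $l$ with score $z$,*
$$F_k(v,Y)=y^\top L_lz+(k-l)(a^\top y+\delta^2)+O_p(q^{-1/2}).$$

*Proof.* By (4) and the independence of $Y$, up to errors $O_p(q^{-1/2})$,
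$$q^{-1/2}v^\top(Y-\mu_{(l)})\approx y^\top L_lz,\qquad q^{-1/2}v^\top\mu\approx a^\top y+\delta^2 .$$
The vector $q^{-1/2}(\bar X_k-\mu_{(k)})=UL_k\bar z_k+q^{-1/2}\tau_k\bar\varepsilon_k$ has norm $O_p(1)$. Its noise is independent of everything in $(A,g)$ except the term $(-1)^{k+1}\sqrt n\,\tau_k\bar\varepsilon_k$ of $g$. Its inner product with $v$ is therefore
$$y^\top L_k\bar z_k+(-1)^{k+1}q^{-1}\tau_k^2\|\bar\varepsilon_k\|^2+O_p(q^{-1/2})=(-1)^{k+1}s_k+O_p(q^{-1/2}).$$
Now use $Y-\bar X_k=(Y-\mu_{(l)})+(k-l)\mu-(\bar X_k-\mu_{(k)})$. ∎

### A.2. Preliminary Lemmas for the Lower Bounds

We work under $\Pi_\sigma$ and assume $t_1\ne t_2$. Form $\xi=(B,r)$ from the $L_k$ and $a$ of (1). It differs by $o_p(1)$ from the version defined after Gram–Schmidt. Put
$$M=[A,g],\qquad V=\begin{pmatrix}B&r\\0&\delta_p\end{pmatrix},\qquad \Gamma=V^\top V+{\rm diag}(T,s).$$
Then $M=[\Lambda,\ell]V+[E,\varepsilon_0]\,{\rm diag}(T,s)^{1/2}$. Given $\xi$, the rows of $M$ are independent $N(0,\Gamma)$ vectors, and $N$ is independent of them with a fixed law.

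For a pooled direction $w$, define $c\in\mathbb R^{m_1+m_2}$, $e\in\mathbb R$ and $y\in\mathbb R^m$ by
$$(-c,e)=p^{-1/2}\Gamma^{-1}M^\top w,\qquad y=er-Bc.$$
Let $P_p$ be the joint law of $\xi$, $M$, $N$ and the randomization. Let $Q_p$ have the same conditional law given $\xi$, but with $\xi$ drawn from the standard Gaussian measure $\gamma$.

**Lemma A.3.** *(i) There is a vector $\eta=(\eta',\eta_0)$ with $\mathbb E\|\eta\|^2\le m+1$ such that*
$$\Lambda^\top w=\sqrt p\,y+\eta',\qquad \ell^\top w=\sqrt p\,\delta_pe+\eta_0 .$$

*(ii) The sequences $P_p$ and $Q_p$ are mutually contiguous.*

*Proof.* (i) Condition on $L_1,L_2,a$ and the scores. Gaussian regression gives $[\Lambda,\ell]=M\Gamma^{-1}V^\top+\Xi$. Here $\Xi$ is independent of $(M,N)$, and its rows are independent and centered with covariance $I-V\Gamma^{-1}V^\top\preceq I$. Take $\eta=\Xi^\top w$.

(ii) Given the scores, $\xi$ is an invertible linear image of the Gaussian vector $(L_1,L_2,a)$. For fixed $n$, its law therefore has a positive density that does not depend on $p$. For $n\to\infty$, the linear map converges in probability to a fixed invertible map, so the law converges in total variation to a nondegenerate Gaussian law. In both cases the marginal of $\xi$ is mutually contiguous with $\gamma$. The conditional laws given $\xi$ agree, so the joint laws are mutually contiguous too. ∎

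We now construct the reflection. Let $m\ge2$, and let $\alpha=\alpha(r)$ be a measurable unit vector orthogonal to $r$. Write $x=B^\top\alpha=(x_1,x_2)$. Both blocks are nonzero $\gamma$-almost surely.

The plane $\mathcal P={\rm span}\{(x_1,0),(0,x_2)\}$ is invariant under $T+xx^\top$. The restriction to $\mathcal P$ has distinct eigenvalues, since its off-diagonal entry is $\|x_1\|\|x_2\|\neq0$. Let $\nu\in\mathcal P$ be a unit eigenvector for the smaller one, and define
$$\rho=I-2\nu\nu^\top,\qquad B'=\alpha x^\top+(I-\alpha\alpha^\top)B\rho .\tag{5}$$
This keeps one latent coordinate and reflects all the others. Finally, put
$$y_\alpha=y+2(\nu^\top x)(\nu^\top c)\,\alpha .$$

**Lemma A.4 (Reflection).** *Almost surely, $\nu^\top x\ne0$ and ${\rm span}\{\nu,x\}=\mathcal P$. Under $Q_p$, the pairs $(e,y)$ and $(e,y_\alpha)$ have the same law.*

*Proof.* Since $t_1\ne t_2$, the vector $x$ is not an eigenvector of $T$, and hence not of $T+xx^\top$. Within $\mathcal P$ it is therefore neither parallel nor orthogonal to $\nu$. This proves the first claim.

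Under $\gamma$, given $r$ and $x$, the rows of $B$ in an orthonormal basis of $\alpha^\perp$ are independent standard Gaussian vectors, and $\rho$ is fixed. Thus $\xi\mapsto\xi'=(B',r)$ preserves $\gamma$.

The reflection $\rho$ commutes with $T+xx^\top$. Together with $\alpha^\top r=0$, this gives
$$B'^\top B'+T=(T+xx^\top)+\rho(B^\top B-xx^\top)\rho=\rho\Phi\rho,\qquad B'^\top r=\rho B^\top r .$$
Hence $\Gamma(\xi')={\rm diag}(\rho,1)\,\Gamma(\xi)\,{\rm diag}(\rho,1)$. So $[A,g]$ given $\xi'$ has the law of $[A\rho,g]$ given $\xi$.

Replacing $A$ by $A\rho$ changes neither $S$ nor $w$. Therefore $(c,e)$ given $\xi'$ has the law of $(\rho c,e)$ given $\xi$. Since $B'\rho=B-2(\nu^\top x)\alpha\nu^\top$, we have $er-B'\rho c=y_\alpha$. Integrating over $\gamma$ completes the proof. ∎

Let $\mathcal N={\rm span}\{(c^{(k)},1):k\in\mathcal K\}$. It is $\{0\}$ in the non-nested case.

**Lemma A.5.** *Let $\alpha_1,\dots,\alpha_{m-1}$ be measurable unit vectors, depending only on $r$, that form a basis of $r^\perp$. For $\gamma$-almost every $\xi$ there is $C(\xi)<\infty$ such that, for all $(c,e)$,*
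$${\rm dist}\big((c,e),\mathcal N\big)\le C(\xi)\max\big(\|y\|,\|y_{\alpha_1}\|,\dots,\|y_{\alpha_{m-1}}\|\big).$$
*If $m\ge3$, the term $\|y\|$ may be omitted.*

*Proof.* The vectors on the right are linear in $(c,e)$. It suffices to show that their common kernel lies in $\mathcal N$.

Suppose they all vanish, and fix $\alpha=\alpha_i$. Then $x^\top c=\alpha^\top(er-y)=0$, and $y_\alpha=y$ gives $\nu^\top c=0$. By Lemma A.4, $c\perp\mathcal P$. This means that $\alpha^\top B_kc_k=0$ for each $k$ separately. As this holds for every $i$,
$$B_kc_k=\beta_kr\qquad(k=1,2)$$
for some scalars $\beta_k$. For $m=1$ this conclusion is automatic.

If $m_k<m$, then almost surely $r\notin{\rm range}\,B_k$, so $\beta_k=0$ and $c_k=0$. If $m_k=m$, then $c_k=\beta_kB_k^{-1}r$. Finally, $y=0$ gives $e=\beta_1+\beta_2$. Thus $(c,e)\in\mathcal N$.

If $m\ge3$, the equations $y_{\alpha_1}=y_{\alpha_2}=0$ make $y$ parallel to both $\alpha_1$ and $\alpha_2$, so they already force $y=0$. ∎

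### A.3. Proof of Propositions 5.1 and 5.2

*Proposition 5.1.* A unit vector in the sample space has the form $w=p^{-1/2}(eg-Ac-Nc')$. Its coefficients are $O_p(1)$, because the quadratic form in (4) is uniformly positive definite.

If $w$ piles, then $Bc=er+o_p(1)$ and $D(w)=\delta^2|e|+o_p(1)$. Also,
$$\min\{c^\top Tc:Bc=r\}=r^\top(BT^{-1}B^\top)^{-1}r=h_* .\tag{6}$$
Thus (4) gives $1\ge e^2(\delta^2+s+h_*)+o_p(1)$, which proves the bound. If $t_1=t_2$, the minimizer in (6) is $c^*$, so Lemma A.1(i) gives attainment. ∎

*Proposition 5.2.* Assumption 3 gives $q^{-1/2}\ll\epsilon_p\ll\delta^2$. Let $y=r-Bc^{(1)}$ and $F=F_1(v_1,Y)$. By Lemmas A.1 and A.2, $F=o_p(\epsilon_p)$ in class 1. In class 2,
$$F=y^\top L_2z-a^\top y-\delta^2+o_p(\epsilon_p).$$

Given $y$, the leading expression is Gaussian. Since $L_1^\top y=0$, its standard deviation is at least a constant times $\|y\|$. If $|a^\top y|\ge\delta^2/2$, that standard deviation is at least a constant times $\delta^2$. Otherwise, the mean has modulus at least $\delta^2/2$. In either case the interval $[-2\epsilon_p,2\epsilon_p]$ has probability $O(\epsilon_p/\delta^2)$, which tends to zero. ∎

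### A.4. Proof of Theorem 3.2

*Part (i).* If $\delta_\infty=\infty$, then $q^{-1/2}d=\delta u_0+O_p(1)$ in norm, and
$$q^{-1}d^\top\{Y-(\bar X_1+\bar X_2)/2\}=\pm\delta^2/2+O_p(\delta),$$
with the plus sign in class 1. So the nearest-centroid rule is perfect.

Suppose $\delta_\infty<\infty$. Take $v=v_0$ if $t_1=t_2$, and otherwise take $v=v_k$ with $k\in\mathcal K$. By Lemma A.1, the corresponding $y$ is zero. Lemma A.2 then gives
$$F_1(v,Y)+F_2(v,Y)=\pm\delta^2+O_p(q^{-1/2}).$$
The sign of this affine function of $Y$ is a perfect pooled linear rule.

*The upper bound in (ii).* Use $F$ from the proof of Proposition 5.2, and draw an independent fair sign $\varsigma$. Choose class 1 when $\varsigma F\ge-\epsilon_p$. This is a pooled linear rule. Its class errors tend to $0$ and $1/2$, so $\mathcal E\le1/4$.

*Reduction for the lower bounds.* By the reverse Fatou lemma, it suffices to bound the error averaged over $\Pi_\sigma$. Let $\Psi$ be the standard normal upper tail. Put $\sigma_w^2=\max_kw^\top\Sigma_{(k)}w$, where $\Sigma_{(k)}$ is the covariance of class $k$.

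Given the model and the training data, every threshold has average error at least
$$\tfrac12\Psi\big(|w^\top\mu|/\sigma_w\big).\tag{7}$$
Indeed, unless $w^\top\mu_{(2)}<b<w^\top\mu_{(1)}$, one class has error at least $1/2$. In the remaining case, $b$ is within $|w^\top\mu|$ of both projected means, and we use the class with the larger variance.

Define the almost surely positive variable $\kappa$ by
$$\kappa^2=\min\{\tau_1^2,\ \tau_2^2,\ \lambda_{\min}(L_1L_1^\top+L_2L_2^\top)/2\}.$$
Then $\sigma_w^2\ge\kappa^2(1+\|\Lambda^\top w\|^2/n)$. On the event $\{|e|\le K\|y\|\}$, Lemma A.3(i) gives $\sqrt p\,|e|\le K(\|\Lambda^\top w\|+\|\eta\|)$. Substituting in (1), we obtain on this event
$$\frac{|w^\top\mu|}{\sigma_w}\le\frac{\|a\|+\delta_p^2K(1+\|\eta\|)+\delta_p\|\eta\|}{\kappa}.\tag{8}$$

*The lower bound in (ii).* Here $\mathcal N=\{0\}$. Choose $K$ with $\gamma(C\le K)\ge1/2$. By Lemma A.5, on $\{C\le K\}$ at least one of the $m$ vectors $y,y_{\alpha_1},\dots,y_{\alpha_{m-1}}$ has norm at least $|e|/K$. By Lemma A.4, these $m$ events have the same probability under $Q_p$. Hence
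$$Q_p(|e|\le K\|y\|)\ge\frac1{2m}$$
for every $p$ and every pooled direction.

By contiguity, the infimum of $P_p(\mathcal A)$ over events with $Q_p(\mathcal A)\ge1/(2m)$ has a positive lower limit. The right side of (8) is bounded in probability, uniformly over rules. So (7) gives a positive lower bound that does not depend on the rule.

*Part (iii).* Since $\dim r^\perp\ge2$, for any $J\ge m-1$ we can choose measurable unit vectors $\alpha_1,\dots,\alpha_J\in r^\perp$, any $m-1$ of which form a basis. Let $C_J$ be the largest constant in Lemma A.5 over these bases, with $\|y\|$ omitted.

On $\{C_J\le K\}$, at most $m-2$ indices $i$ satisfy $|e|>K\|y_{\alpha_i}\|$. Averaging over $i$ and applying Lemma A.4 gives
$$Q_p(|e|>K\|y\|)\le\frac{m-2}{J}+\gamma(C_J>K).$$
Take $K=1/\delta_p$, let $p\to\infty$, and then let $J\to\infty$. The probability tends to zero under $Q_p$, and hence under $P_p$.

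With this $K$, the right side of (8) is $\|a\|/\kappa+o_p(1)$. By (7),
$$\mathcal E\ge\tfrac12\,\mathbb E\,\Psi(\|a\|/\kappa).$$
Letting $\sigma\to0$ gives $\mathcal E\ge1/4$. ∎

**Remark 3.** The condition $\delta_p^2\sqrt q\to\infty$ is needed even by linear rules that use the full sample. Lemma A.3(i) holds, for any weights, for every translation-invariant direction, since given the scores such a direction is a function of $(M,N)$. Also $e=O_p(1)$, so
$$|w^\top\mu|/\sigma_w\le(\|a\|+\delta_p^2\sqrt q\,|e|+\delta_p\|\eta\|)/\kappa .$$
If $\delta_p^2\sqrt q$ is bounded, (7) keeps the error away from zero. The argument of Remark 1 removes the invariance requirement.

### A.5. Proof of Theorem 4.1

*Part (i).* Since $w$ piles in every model, dominated convergence and Lemma A.3(i) give $y\to0$ in $P_p$-probability. By contiguity the same holds under $Q_p$. Lemma A.4 then gives $y_{\alpha_i}\to0$ for each $i$. By Lemma A.5, ${\rm dist}((c,e),\mathcal N)\to0$ under $Q_p$, and hence under $P_p$.

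We have $M^\top M/p-\Gamma\to0$ and $(c,e)=O_p(1)$. The vectors $c^{(k)}$, $k\in\mathcal K$, have nonzero limits supported on different blocks. Thus there are $\beta_k=O_p(1)$ with $e=\sum_{k\in\mathcal K}\beta_k+o_p(1)$ such that the projection onto the range of $M$ satisfies
$$P_Mw=p^{-1/2}(eg-Ac)+o_p(1)=\sum_{k\in\mathcal K}\beta_kv_k+o_p(1).\tag{9}$$

We next show that $\|P_{\mathcal S}-P_M\|\to0$. The determinant $\det(\Phi-t_kI)$ is a nonzero polynomial in $B$, as one sees by setting the other block of $B$ to zero. So the limit of $\Phi$ almost surely has neither $t_1$ nor $t_2$ as an eigenvalue.

Apply the matrix-function argument of Lemma A.1 with $f(x)=1/x$ near the spectrum of $\Phi$ and $f=0$ near $t_1,t_2$. It shows that the projection onto $\{\hat u_i:i\in\mathcal J_1\cap\mathcal J_2\}$ equals
$$A\Phi^{-1}A^\top/p+o_p(1)=P_A+o_p(1).$$
With $f(x)=1/x$ throughout, it shows that $w_{\rm MDP}$ is proportional to $p^{-1/2}(I-P_A)g+o_p(1)$. By (4), this vector has squared norm at least $s+o_p(1)$. Hence $\|P_{\mathcal S}-P_M\|\to0$, and (9) proves the first assertion.

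Lemma A.3(i) gives $D(w)=\delta^2|e|+o_p(1)$. If $\mathcal K$ is empty, then $e\to0$. Otherwise, (4) and (9) give
$$1\ge\|P_Mw\|^2=e^2(\delta^2+s)+\sum_{k\in\mathcal K}\beta_k^2h_k+o_p(1)\ge e^2(\delta^2+s+h_{\rm pool})+o_p(1).$$
This proves the distance bound.

*Part (ii).* By Lemma A.1 and (4), uniformly over convex combinations $v=\sum_k\beta_kv_k$,
$$U^\top v=o_p(1),\qquad u_0^\top v=\delta+o_p(1),\qquad \|v\|^2=\delta^2+s+\sum_k\beta_k^2h_k+o_p(1).$$
The minimum defining $h_{\rm pool}$ is attained at nonnegative weights, which gives the claim.

*Part (iii).* If $m=1$, then $h_{\rm pool}=r^2/(H_1+H_2)=h_*$, and (ii) applies.

Let $m\ge2$. The quantity $h_{\rm pool}$ is the minimum in (6) restricted to $(c,1)\in\mathcal N$. The unrestricted minimizer is unique and satisfies $B_1c_1=H_1(H_1+H_2)^{-1}r$. So $h_{\rm pool}=h_*$ requires $r$ to be an eigenvector of $H_1(H_1+H_2)^{-1}$.

For almost every $B$, the matrices $H_1$ and $H_2$ are not proportional. The matrix $H_1(H_1+H_2)^{-1}$ is then not scalar, and its eigenvectors form a null set. The limit of $(B,r)$ has a density under $\Pi_\sigma$, so $D_*-D_{\rm pool}$ has a strictly positive limit. By (i), no pooled direction attains $D_*$ in every model. ∎

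### A.6. Proof of Theorem 5.3

*Sufficiency.* By symmetry, suppose $j_2\ge j:=m-m_1$. Add $j$ held-out observations to class 2, one at a time. When $Y$ joins $i$ observations with mean $\bar X$, record the Helmert contrast $\{i/(i+1)\}^{1/2}(Y-\bar X)$. The score and noise parts of these contrasts are independent copies of those of a centered class 2 observation. They are independent of $S$ and of the updated means.

Multiply the contrasts by $\sqrt{t_1}/\tau_2$ and add their outer products to $S$. They now have noise level $t_1$. Representation (2) therefore holds for the new matrix and the updated $d$, with $s_2=n\tau_2^2/(n_2+j)$, and with $B_1$ enlarged by $j$ independent Gaussian vectors in ${\rm range}\,L_2$.

The enlarged $B_1$ is square, and it and its limit are almost surely invertible. The matrix $N$ is unchanged. The proof of Theorem 3.2(i) for $1\in\mathcal K$ now applies and gives a perfect rule.

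*Necessity.* Suppose $j_1<m-m_2$ and $j_2<m-m_1$. Then $j_k<m_k$ and $j_1+j_2\le m-2$.

Under $\Pi_\sigma$, append the columns $\sqrt n\,(Y_{kj}-\bar X_k)$ to $M$. Their latent parts form the matrices $B_kG_k$, where $G_k$ has columns $(\omega_kW_k/n)^{-1/2}(z_{kj}-\bar z_k)$ and $z_{kj}$ is the score of $Y_{kj}$. The noise in these columns and in $g$ has a fixed nonsingular row covariance, and is independent of $E$ and $E'$.

Take $\xi=(B,r,G_1,G_2)$, which has a positive density, and let $\gamma$ be standard Gaussian on this larger space. In Section A.2, replace $r$ by
$$R=[r,B_1G_1,B_2G_2].$$
Now $e$ is a vector, with first entry $e_0$, and $y=Re-Bc$. Lemma A.3 holds with $\ell^\top w=\sqrt p\,\delta_pe_0+\eta_0$.

Choose the unit vector $\alpha=\alpha(R)$ orthogonal to ${\rm range}\,R$. Then $x_k^\top G_k=0$. So $\rho$ fixes $\mathcal G={\rm range}\,{\rm diag}(G_1,G_2)$ pointwise, and (5) leaves $R$ unchanged. Given $(G_1,G_2,R)$, the restriction of $B$ to $\mathcal G^\perp$ is standard Gaussian under $\gamma$. Hence $x_1,x_2\neq0$ almost surely, and (5) again preserves $\gamma$. Since also $B'^\top R=\rho B^\top R$, Lemma A.4 holds.

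Let $\alpha_i$ run through a basis of $({\rm range}\,R)^\perp$, and suppose $y$ and all $y_{\alpha_i}$ vanish. As in Lemma A.5, $B_kc_k\in{\rm range}\,R$. Let $l$ be the other class. Since $1+j_l\le m-m_k$, the columns of $[r,B_lG_l]$ are almost surely independent modulo ${\rm range}\,B_k$. Therefore $B_kc_k\in{\rm range}(B_kG_k)$.

The equation $Re=Bc$ now puts $e_0r$ in ${\rm range}[B_1G_1,B_2G_2]$, which almost surely forces $e_0=0$. By linearity,
$$|e_0|\le C(\xi)\max\big(\|y\|,\max_i\|y_{\alpha_i}\|\big).$$
The proof of the lower bound in Theorem 3.2(ii), with $e_0$ in place of $e$, shows that the minimax error is positive. ∎
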